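# A THRESHOLD FOR ALMOST EVERYWHERE CONVERGENCE OF THE GENERAL NEWTON METHOD FOR BINOMIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general Newton method replaces $F'(x)^{-1}$ by $F'(x)^{-1}(I-E)$, where $E$ is the residual matrix of an inner iteration. We ask how small $E$ must be for the method to solve $z^d=a$, regarded as two real equations, from almost every starting point. For constant real $E$, the largest bound on the spectral norm that guarantees this for all $a\neq0$ is asymptotic to $1/d^2$ as $d\to\infty$. For $d\ge3$, a matrix of norm $1/(d(d-1))$ already produces attracting cycles for an open set of $a$. If the initial residual matrix is fixed, with norm less than one, and the prescribed numbers of inner iterations tend to infinity, then almost everywhere convergence holds in every degree.

*2020 Mathematics Subject Classification.* 65H10, 37N30, 37F10.

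*Key words and phrases.* general Newton method, inexact Newton method, global convergence, attracting cycle.

## 1 Introduction

Consider the binomial equation

$$F(z)=z^d-a=0,\qquad d\ge2,\quad a\in\mathbb C\setminus\{0\},\tag{1}$$

as a system of two real equations in two real unknowns. We say that a method *converges almost everywhere* if, for Lebesgue almost every $z_0$, its iterates are defined and tend to a root. The Newton method has this property for every equation (1). For general polynomials of degree at least four, McMullen [6] showed that no purely iterative rational algorithm is generally convergent.

Lužanin and Rapajić [5] studied the following method, in which the inverse Jacobian matrix is approximated by a given number of inner iterations. We state it with a constant matrix $C$, as in their experiments with $z^3=1$.

Algorithm 1: **Modification of the general Newton method (MGN)**

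Let $x^0\in\mathbb R^2$, $C\in\mathbb R^{2\times2}$ with $\|C\|<1$, and nonnegative integers $\{n_k\}$ be given.

For $k=0,1,2,\ldots$

Step 1: take $X^{(0)}$ with $I-F'(x^k)X^{(0)}=C$, and compute $X^{(j+1)}=X^{(j)}[2I-F'(x^k)X^{(j)}]$ for $0\le j<n_k$.

Step 2: put $x^{k+1}=x^k-X^{(n_k)}F(x^k)$.

In the original general Newton method (GN), also described in [5], the inner iteration stops as soon as all entries of $X^{(j+1)}-X^{(j)}$ have modulus less than a tolerance $\varepsilon$, and $X^{(j+1)}$ is used.

Both are inexact Newton methods in the sense of [2]. It is proved in [5] that they converge locally, and that MGN is $q$-superlinear if $n_k\to\infty$. Our question is how many inner iterations are needed to preserve almost everywhere convergence for (1).

The closest earlier results concern holomorphic iterations. If the residual matrix is multiplication by a fixed complex number of modulus less than one, we obtain the relaxed Newton method. For (1) it has no attracting cycles other than the roots, whatever the degree; see Pal [9]. Sumi [10] proved almost sure convergence for general polynomials with suitably distributed random complex relaxation. For exact Newton maps of real planar systems, see De Leo [1].

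A general real matrix $C$ makes the iteration for (1) nonholomorphic, and we know of no earlier global result in this case. We show that the admissible error then depends on the degree, and we determine it asymptotically.

## 2 The general Newton method in complex form

We identify $\mathbb R^2$ with $\mathbb C$. Throughout, $\|\cdot\|$ is the spectral norm and $|S|$ is the area of a set $S$. A real matrix $E=(e_{ij})$ acts by

$$Ew=\alpha w+\beta\bar w,\qquad 2\alpha=e_{11}+e_{22}+i(e_{21}-e_{12}),\quad 2\beta=e_{11}-e_{22}+i(e_{21}+e_{12}),$$

and $\|E\|=|\alpha|+|\beta|$.

Each inner iteration squares the residual matrix. Hence MGN is the case $E_k=C^{2^{n_k}}$ of the iteration

$$z_{k+1}=G_{E_k}(z_k),\qquad G_E(z)=z-\frac{(I-E)(z^d-a)}{dz^{d-1}}.\tag{2}$$

The sequence $\{E_k\}$ is always prescribed independently of $z_0$. With $\varphi=\arg z^d$ we have

$$G_E(z)=z\bigl(p(\varphi)-Az^{-d}\bigr),\qquad p(\varphi)=\frac{d-1+\alpha+\beta e^{-2i\varphi}}d,\quad A=-\frac{(I-E)a}{d}.\tag{3}$$

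Let $\|E\|<1$. Then $A\ne0$, $\operatorname{Re}p>0$, $|p|\le1$ and $|p-1|\le2/d$. We shall use three further properties.

**(P1)** The map $G_E$ commutes with multiplication by $d$-th roots of unity. A substitution $z=\omega\tilde z$ replaces $a$ by $a/\omega^d$ and conjugates $E$ by a rotation, preserving $\alpha$ and $|\beta|$. If $\omega>0$, then $E$ is unchanged.

**(P2)** Preimages of null sets under $G_E$ are null. Indeed, $G_E$ is real analytic on $\mathbb C\setminus\{0\}$ and its Jacobian determinant is nonzero near $0$, hence almost everywhere.

**(P3)** With $G_E(0)=G_E(\infty)=\infty$, the map $G_E$ is continuous on the Riemann sphere. It is onto, since $G_{sE}$, $0\le s\le1$, is a homotopy to the Newton map, which has degree $d$.

The following heuristic, which is not used in the proofs, explains the threshold. A small point $z$ is thrown far away and needs about $d^2\ln(1/|z|)$ steps to return. For the Newton method this excursion expands area by a factor of order $|z|^{-2}$. Each step of (2) can contract angles by a factor of about $1-2|\beta|$. The two effects balance when $|\beta|d^2=1$.

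## 3 Almost everywhere convergence

We use the following known result from holomorphic dynamics.

**Theorem 1** ([7, Chapter 3]; [3], in particular Section 7) *Let $R$ be a rational function of degree at least two, or an entire function of finite order whose inverse has a logarithmic singularity over a finite point. Suppose that the singular values of $R$ and their forward orbits form a finite set, and that $R$ has an attracting cycle. Then the Fatou set is the union of the basins of the superattracting cycles, and the Julia set has area zero.*

It applies to

$$R_d(w)=w\Bigl(1+\frac{w-1}d\Bigr)^{-d},\qquad R_\infty(w)=we^{1-w}.\tag{4}$$

The critical points of $R_d$ lie in $\{1,1-d,\infty\}$, with $1\mapsto1$ and $1-d\mapsto\infty\mapsto0\mapsto0$. The function $R_\infty$ has the single critical point $1$ and the single finite asymptotic value $0$, and both are fixed. In each case $0$ is repelling, so the Fatou set is the basin of $1$.

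Our convergence theorem is the following. Here $\beta_k$ denotes the coefficient $\beta$ of $E_k$.

**Theorem 2** *For every $\theta\in(0,1)$ there is $\eta>0$ with the following property. Let $d\ge2$, $a\ne0$ and $\|E_k\|<1$ for all $k$. If*

$$\|E_k\|\le\eta\quad\text{and}\quad|\beta_k|\le\theta/d^2$$

*for all sufficiently large $k$, then the iteration (2) converges almost everywhere.*

**Proof.** By (P1) we may take $a=1$. By (P2) we may discard finitely many initial steps, as well as the orbits that hit $0$.

Suppose the theorem fails for some $\theta$. Then there is a sequence of counterexamples along which

$$\sup_k\|E_k\|\to0,\qquad \delta:=\sup_k|\beta_k|\le\theta/d^2.$$

After passing to a subsequence, either $d$ is constant or $d\to\infty$. The word "eventually" and the symbol $o(1)$ refer to this sequence, uniformly in $k$. The letter $K$ denotes constants independent of the counterexample and of the indices $j,k,l$.

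Put $z^d=e^\zeta$, where $\zeta=u+i\varphi$ lies on the cylinder $\mathbb C/2\pi i\mathbb Z$. The $k$-th step becomes

$$\Phi_k(\zeta)=\zeta+d\log g,\qquad g=p(\varphi)+\frac vd,\qquad v=(1-\alpha_k-\beta_k)e^{-\zeta}.$$

With $\chi=\beta_ke^{-2i\varphi}$, its Wirtinger derivatives and Jacobian determinant are

$$\partial\Phi_k=\frac{g-\chi-v}g,\qquad\bar\partial\Phi_k=\frac\chi g,\qquad J=\frac{|g-\chi-v|^2-|\chi|^2}{|g|^2}.\tag{5}$$

Let $B_k$ be the set of points whose orbit, started at time $k$, is defined forever and does not tend to $0$. Then $\Phi_k(B_k)\subset B_{k+1}$. If $\zeta_k\to0$, then $z_k^d\to1$ and $z_{k+1}/z_k\to1$, so $z_k$ tends to a root. Thus $|B_0|>0$ for every counterexample.

Define

$$Q_j=\{j\le u<j+1\},\qquad b_j=\sup_k|B_k\cap Q_j|\le2\pi,\qquad b=\max_{-L\le j<L}b_j.$$

Here $L$ is a fixed integer, large enough for Steps 1–3 below. Fix $\epsilon>0$ with $\nu:=2(1+\epsilon)\theta<2$, and put $\gamma=2(1+\epsilon)\delta d$. Then $\gamma d\le\nu$ and $\gamma\to0$.

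In Steps 1–3 we prove that eventually

$$b_j\le Kb\,e^{\gamma|j|}\qquad\text{for all }j\in\mathbb Z.\tag{6}$$

In Steps 4 and 5 we deduce that $b=0$.

*Step 1. The strips with $j\ge L$.* For $u\ge L$ we have $\|D\Phi_k-I\|=O(\delta+e^{-u})$ and

$$\operatorname{Re}\Phi_k=u-\ell_k+O(\delta+e^{-u}),\qquad \ln J\ge-(2+o(1))\frac{\delta d}{d-1}-O(e^{-u}).$$

The number $\ell_k=-d\ln|(d-1+\alpha_k)/d|$ lies between $1-o(1)$ and $\ln4+o(1)$. For large $L$, therefore, $\Phi_k$ lowers $u$ by an amount between $1/2$ and $2$. It is injective on $\{u\ge L\}$, because its lift to the half-plane is injective and commutes with translation by $2\pi i$.

Suppose an orbit starts in $Q_j$ at time $k$ and first enters $\{u<L\}$ after $t$ steps. Then $t\le2j$, the sum of $e^{-u}$ along these steps is bounded, and

$$\ell_k+\dots+\ell_{k+t-1}=j-L+O(1+\delta j).$$

Hence $t\le(1+o(1))j+K$, and $t$ takes at most $K(1+\delta j)\le Ke^{\epsilon\delta j}$ values.

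For each value, the $t$-step map is injective on the corresponding subset of $Q_j$ and maps it into $Q_{L-2}\cup Q_{L-1}$. Its Jacobian determinant is at least $K^{-1}\exp(-(2+\epsilon)\delta jd/(d-1))$. Summing over $t$ gives

$$b_j\le Kb\,e^{\gamma j/(d-1)},\qquad j\ge L.$$

For $u\le0$ we have $|g|\le2e^{|u|}$, so $\operatorname{Re}\Phi_k\le(d-1)|u|+d$. Consequently, if $j<-L\le l$ and some point within distance $1$ of $Q_j$ is mapped into $Q_l$, then

$$b_l\le Kb\,e^{\gamma|j|}.\tag{7}$$

*Step 2. The strips with $j<-L$, when $d$ is constant.* We write

$$\Phi_k=-(d-1)\zeta+\text{const}+d\log(1+dp/v).$$

The constant is bounded, and the last term is $C^1$-small on $\{u\le-L\}$ if $L$ is large. There $\Phi_k$ is at most $(d-1)$-to-one and $J\ge1/4$. It maps $Q_j$ into at most $K$ strips, all with $l\ge0$. Now (7) gives (6).

*Step 3. The strips with $j<-L$, when $d\to\infty$.* Let $u\le-L+1$ and $g\ne0$. We have $|g|\le1+|v|/d$ and, for large $L$, eventually $|g-\chi-v|-|\chi|\ge|v|/2$. From (5),

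$$\|(D\Phi_k)^{-1}\|\le\frac{2|g|}{|v|},\qquad|\nabla\ln J|\le K_0\Bigl(1+\frac{|v|}{d|g|}\Bigr),$$

with an absolute constant $K_0$. The first bound and the product of the two bounds are both $O(1/|v|+1/d)$. Put $\kappa=1/100$, and take $L$ so large that both are eventually at most $\kappa/4$.

Let $Q_j^+$ be the $\kappa$-neighbourhood of $Q_j$. Any two points $\zeta',\zeta''\in Q_l$ are joined in $Q_l$ by a segment of length less than $4$. Lift this segment under $\Phi_k$, starting from a preimage of $\zeta'$ in $Q_j$. The lift has length at most $\kappa$. It cannot approach a zero of $g$, where $\operatorname{Re}\Phi_k\to-\infty$, so it exists along the whole segment. Moreover, $\ln J$ changes along it by at most $\kappa$.

Different preimages give different endpoints, so

$$\sum_{\zeta\in Q_j,\ \Phi_k\zeta=\zeta'}\frac1{J(\zeta)}\le e^\kappa\sum_{\zeta\in Q_j^+,\ \Phi_k\zeta=\zeta''}\frac1{J(\zeta)}.$$

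We average over $\zeta''\in Q_l$, integrate over $\zeta'\in B_{k+1}\cap Q_l$, and sum over $l$. This gives

$$|B_k\cap Q_j|\le\frac{e^\kappa}{2\pi}\sum_l b_l\,\bigl|Q_j^+\cap\Phi_k^{-1}(Q_l)\bigr|.\tag{8}$$

If $j<-d$, then eventually $|g|\ge|v|/(2d)\ge2$ on $Q_j^+$, and

$$\operatorname{Re}\Phi_k\ge u+\ln\frac{|v|}{2d}+(d-1)\ln2>0.$$

So (7) and (8) prove (6) for $j<-d$.

It remains to bound $b^*=\max\{b_j:-d\le j<-L\}$. For these $j$ we have $e^{\gamma|j|}\le e^2$, and we split the sum in (8) into three parts.

(i) By (7), the terms with $l\ge-L$ contribute at most $Kb$.

(ii) On one third of $Q_j^+$ we have $\operatorname{Re}v\ge|v|/2$. There, for large $L$,

$$|g|^d\ge\Bigl(1+\frac{|v|}{4d}\Bigr)^d\ge\frac{|v|^2}{64}\ge e^{-u},$$

so $\operatorname{Re}\Phi_k\ge0$. Hence the terms with $-d\le l<-L$ contribute at most $\frac23e^\kappa(1+2\kappa)b^*\le\frac34b^*$.

(iii) Let $l<-d$. On $Q_j^+\cap\Phi_k^{-1}(Q_l)$ we have $|l|\le1+|u|-d\ln|g|$. The case of (6) just proved gives $b_l\le Kb\max(1,|g|^{-\nu})$ there.

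Where $|g|\le1/4$, the variable $y=v/d$ lies in the disc $|y+1|\le1/2$. On this disc the area elements of $\zeta$ and $y$ are comparable, and $y\mapsto g$ is $C^1$-close to a translation. Since $\nu<2$, the integral of $\max(1,|g|^{-\nu})$ over $Q_j^+$ is at most $K$. These terms therefore contribute at most $Kb$.

Thus $b^*\le\frac34b^*+Kb$, which completes the proof of (6).

*Step 4. Small discs on the limiting Julia set.* The maps $\Phi_k$ converge, uniformly in $k$, to the map $\Phi$ that corresponds under $w=e^{-\zeta}$ to $R_d$ or to $R_\infty$ in (4). The convergence is in $C^1$ on compact subsets of the domain of $\Phi$. Let $\mathcal J$ be the subset of the cylinder corresponding to the Julia set. By Theorem 1 it is a closed null set, and its complement is the basin of $0$.

We have $\Phi_k(0)=0$ and $\Phi'(0)=0$. Hence there is $r\in(0,1/4)$ such that $\Phi$, and eventually every $\Phi_k$, contracts the disc $|\zeta|<2r$ with factor at most $1/2$. This disc misses $\mathcal J$ and all $B_k$. It follows that each compact set disjoint from $\mathcal J$ eventually misses all $B_k$.

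We claim that there is a constant $K_1$ such that every $\zeta\in\mathcal J$ is the centre of arbitrarily small discs $V$, each of which eventually satisfies

$$|B_k\cap V|\le K_1b\,|V|\qquad\text{for all }k.\tag{9}$$

Suppose first that all the points $\zeta_m=\Phi^m(\zeta)$ are defined. The disc of radius $2r$ about $\zeta_m$ corresponds to a simply connected domain avoiding $w=0,1,\infty$. So it carries a univalent inverse branch of $\Phi^m$ sending $\zeta_m$ to $\zeta$.

Let $\rho_m=1/|(\Phi^m)'(\zeta)|$, and let $V_m$ be the disc of radius $r\rho_m/4$ about $\zeta$. By Koebe's theorems, $\Phi^m$ is univalent near $\overline{V_m}$, maps $V_m$ into the disc of radius $r$ about $\zeta_m$, and satisfies $|(\Phi^m)'|\ge1/(12\rho_m)$ on $V_m$. Also $\inf\rho_m=0$. Otherwise the iterates in the $w$-plane would omit $0,1,\infty$ near $e^{-\zeta}$, and Montel's theorem would give $\zeta\notin\mathcal J$.

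Fix $m$. Eventually $\Phi_{k+m-1}\circ\dots\circ\Phi_k$ is injective on $V_m$, has Jacobian determinant at least $1/(200\rho_m^2)$, and maps $V_m$ into two fixed strips. Since $\gamma\to0$, (6) eventually gives $b_j\le2Kb$ for these strips. This proves (9) for $V_m$, with a constant independent of $\zeta$ and $m$.

The other possibility is that $d$ is constant and some $\zeta_m$ is the zero of the limiting function $g$. Consider the next iterate in the $z$-plane,

$$f=e^{\Phi^m/d}\,(g\circ\Phi^m),$$

with a fixed local branch of the first factor. It has a simple zero at $\zeta$, because $\Phi'$ vanishes only at $0$. The corresponding maps built from $\Phi_k,\dots,\Phi_{k+m}$ converge to $f$ in $C^1$ near $\zeta$.

On a disc $V$ of small radius $s$ about $\zeta$, these maps are eventually injective, have Jacobian determinant at least $|f'(\zeta)|^2/2$, and have modulus less than $s'=2|f'(\zeta)|s$. By (6), eventually

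$$\bigl|\{0<|z|<s':\ d\log z\in B_{k+m+1}\}\bigr|\le K\sum_{j\le d\ln s'}e^{2j/d}b_j\le Kb\,(s')^{2-\gamma d}\le2Kb\,(s')^2.$$

This gives (9) again.

*Step 5. Conclusion.* Choose an open set of area less than $1/(18K_1)$ containing the compact null set $\mathcal J_0=\mathcal J\cap\{|u|\le L\}$. About each point of $\mathcal J_0$ take a disc $V$ that lies in this open set and satisfies (9).

Finitely many of the concentric discs $\frac13V$ cover $\mathcal J_0$. By the Vitali covering lemma they have a disjoint subfamily whose discs $V$ cover $\mathcal J_0$. These discs $V$ have total area at most $1/(2K_1)$.

The rest of $\{|u|\le L\}$ is compact and disjoint from $\mathcal J$, so it eventually misses all $B_k$. Thus (9) gives $b\le b/2$. Hence $b=0$, and (6) gives $|B_0|=0$, a contradiction. $\square$

The condition that gives superlinear convergence in [5] therefore also has a global consequence.

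**Corollary 1** *If $\|C\|<1$ and the prescribed sequence $\{n_k\}$ tends to infinity, then MGN converges almost everywhere for every equation (1).*

**Proof.** We have $E_k=C^{2^{n_k}}\to0$, so Theorem 2 applies. $\square$

## 4 Attracting cycles

We now take $E_k=E$ constant. By an *extraneous cycle* we mean an attracting periodic orbit other than a root. Its basin is an open set of starting points from which the method fails.

The construction adapts the classical mechanism by which sinks appear near a dissipative homoclinic tangency [4, 8]. Here the saddle lies at infinity, and the homoclinic orbit passes through the pole $z=0$.

**Theorem 3** *Let $\|E\|<1$, and let $E$ have real eigenvalues $c_1>c_2$. Put*

$$\lambda=1-\frac{1-c_1}d,\qquad\mu=\lambda-(c_1-c_2),$$

*and assume that*

$$(2d+1)|\beta|<|d-1+\alpha|,\tag{10}$$

$$\mu^{d-1}<\lambda^{d+1}.\tag{11}$$

*Then $G_E$ has an extraneous cycle for all $a$ in some nonempty open sector with vertex $0$.*

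**Proof.** Write $G=G_E$. By (P1) we may assume that $1$ is an eigenvector for $c_1$. Then $p(0)=\lambda$ and $2\operatorname{Re}\beta=c_1-c_2$. We choose $a$ so that $A=1+it$ in (3), where $t$ is a small real parameter.

*Step 1. The saddle at infinity.* In the coordinates $z^d=e^{i\varphi}/\xi$, the map $G$ becomes

$$T_t(\xi,\varphi)=\bigl(\xi|g|^{-d},\ \varphi+d\arg g\bigr),\qquad g=p(\varphi)-A\xi e^{-i\varphi}.$$

This map is real analytic near the invariant line $\xi=0$. On that line it acts by $h(\varphi)=\varphi+d\arg p(\varphi)$, and (10) gives

$$h'\ge1-\frac{2d|\beta|}{|d-1+\alpha|-|\beta|}>0.$$

The origin is a saddle with eigenvalues $\Lambda=\lambda^{-d}>1$ and $h'(0)=\mu/\lambda\in(0,1)$. In particular, $\mu>0$. By (11) we can fix $\sigma$ with

$$\mu/\lambda<\sigma<\lambda^{2/(d-1)}.\tag{12}$$

The fixed points of $h$ on $\mathbb R$ are the arguments of the eigenvectors of $E$. Let $\varphi_-<0<\varphi_+$ be those adjacent to $0$. They belong to $c_2$, so $p(\varphi_\pm)<\lambda$. Every $h$-orbit in $\mathcal I=(\varphi_-,\varphi_+)$ tends monotonically and geometrically to $0$. Hence

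$$P(\varphi)=\prod_{j\ge0}\Bigl(\frac{\lambda}{|p(h^j(\varphi))|}\Bigr)^d$$

is a positive $C^1$ function on $\mathcal I$. It tends to $\infty$ at both endpoints, since an orbit starting near $\varphi_\pm$ spends a long time where the factors exceed a constant greater than one.

*Step 2. Passage near the saddle.* The local unstable curve is a graph $\varphi=\psi_t(\xi)$, analytic in $(\xi,t)$. We have $\psi_t(0)=0$ and $\psi_0\equiv0$. Let $X=\xi+O(\xi^2)$ be the Koenigs coordinate that linearizes $T_t$ on this curve, and let $\Gamma_t(X)$ be the point of the curve with coordinate $X$.

We claim that, as $m\to\infty$,

$$T_t^m(\Lambda^{-m}\xi,\varphi)\longrightarrow\Gamma_t(\xi P(\varphi)),\tag{13}$$

and that the left side has Jacobian determinant $O(\sigma^m)$ with respect to $(\xi,\varphi)$. The convergence is in $C^1$ with respect to $(\xi,\varphi,t)$. It holds on compact sets on which $\varphi\in\mathcal I$ and both $|\xi|P(\varphi)$ and $|t|$ are below a fixed small bound.

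Put $Y=\varphi-\psi_t(\xi)$. Both axes of the coordinates $(X,Y)$ are invariant, so $T_t$ takes the form

$$(X,Y)\mapsto\bigl(\Lambda X(1+Yf_1),\ Yf_2\bigr).$$

The functions $f_1,f_2$ are holomorphic on a small complex polydisc in $(X,Y,t)$, where we may assume $|f_2|\le\sigma$.

For small complex $(\xi,\varphi,t)$, induction shows that the orbit in (13) satisfies $|Y_j|\le\sigma^j|Y_0|$ and $|X_j|\le2\Lambda^j|X_0|$ for $j\le m$. Furthermore,

$$X_m=\Lambda^mX_0\prod_{j<m}\bigl(1+Y_jf_1(X_j,Y_j,t)\bigr).$$

Here $\Lambda^mX_0\to\xi$. The $j$-th factor is $1+O(\sigma^j)$, and it tends to the $j$-th factor of $P(\varphi)$, continued analytically. This proves (13) uniformly on a complex neighbourhood of the origin, and hence in $C^1$. The determinant bound follows from $|\det DT_t|\le\Lambda\sigma$ near the origin.

A compact subset of $\mathcal I$ is brought close to $0$ by a fixed number of steps. After rescaling $\xi$, each of these steps converges in $C^1$ to

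$$(\xi,\varphi)\mapsto\bigl(\xi(\lambda/|p(\varphi)|)^d,\ h(\varphi)\bigr).$$

This map preserves $\xi P(\varphi)$, and the claim follows.

*Step 3. The return to the pole.* For $t=0$ and $y>0$ we have $G(y)=\lambda y-y^{1-d}$, an increasing diffeomorphism of $(0,\infty)$ onto $\mathbb R$. Define $y_0=0$ and $y_j>0$ by $G(y_j)=y_{j-1}$. Then $y_j\to\infty$.

Let $\hat\Gamma_t(w)$ be the point near the positive real axis whose coordinates $(\xi,\varphi)$ are $\Gamma_t(w)$. Fix $N$ so large that $y_N=\hat\Gamma_0(w_0)$ with $w_0>0$ below the bound in Step 2. Put

$$U(w,t)=G^N(\hat\Gamma_t(w)).$$

Near $w_0$ the function $U(w,0)$ is real, with $U(w_0,0)=0$ and $U_w(w_0,0)\ne0$. We show that

$$\operatorname{Im}U_t(w_0,0)\neq0.\tag{14}$$

Let $z_j(t)=\hat\Gamma_t(\Lambda^{N-j}w_0)$ for $j\ge N$, and extend this sequence down to $j=0$ by $z_{j-1}=G(z_j)$. Then $z_j(0)=y_j$ and $z_0(t)=U(w_0,t)$. Differentiating (3) shows that $x_j=\operatorname{Im}z_j'(0)$ satisfies

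$$x_{j-1}=\tau_jx_j-y_j^{1-d},\qquad\tau_j=\mu+(d-1)y_j^{-d}>0.$$

Since $\psi_t(\xi)=O(t\xi)$, we have $x_j=O(y_j^{1-d})$. Also $\tau_j\to\mu<1$. Therefore

$$x_0=-\sum_{j\ge1}\tau_1\cdots\tau_{j-1}\,y_j^{1-d}<0,$$

which proves (14).

*Step 4. The return map.* Put $M=d(d-1)$, $\varepsilon_m=\lambda^{m/(d-1)}$ and $z=\varepsilon_mZ$. By (3),

$$\Lambda^{-m}G(\varepsilon_mZ)^d\longrightarrow(-A)^dZ^{-M}\tag{15}$$

in $C^1$ on compact sets with $Z\ne0$.

Let $\Omega$ be the open cone where $\varphi(Z)=\arg((-1)^dZ^{-M})$ has a value in $\mathcal I$. On $\Omega$ define

$$W(Z)=|Z|^MP(\varphi(Z)).$$

Since $M$ is even, $\Omega=-\Omega$, so the set $\{x\in\mathbb R:x+i\in\Omega\}$ is nonempty. By Step 1, $W(x+i)\to\infty$ at both ends of any of its components, whether the ends are finite or infinite. So the horizontal derivative $W_x$ takes both signs on such a component.

By homogeneity there is an arc

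$$\mathcal A=\{Z:\ W(Z)=w_0,\ \phi_1\le\arg Z\le\phi_2\}\subset\Omega$$

at whose endpoints $W_x$ has opposite signs.

Now combine (13) and (15). There are $d$-th roots of unity $\omega_m$ such that, on a connected neighbourhood of $\mathcal A\times\{0\}$,

$$S_m(Z,t):=\omega_m^{-1}G^{m+N+1}(\varepsilon_mZ)\longrightarrow S(Z,t):=U(\widetilde W(Z,t),t)$$

in $C^1$. Here $\widetilde W$ is a real $C^1$ function with $\widetilde W(Z,0)=W(Z)$. Moreover, $\det D_ZS_m=O(\sigma^m)$.

*Step 5. The cycle.* Write $Z=\rho e^{i\phi}$. On $\mathcal A\times\{0\}$ we have $S=0$, the derivative $S_\rho$ is real and nonzero, and $\operatorname{Im}S_t\ne0$ by (14). By the implicit function theorem, for large $m$ the equation

$$S_m(\rho e^{i\phi},t)=\varepsilon_m\rho e^{i\phi}$$

has a continuous curve of solutions $(\rho_m(\phi),t_m(\phi))$, $\phi_1\le\phi\le\phi_2$. This curve converges uniformly to $\mathcal A\times\{0\}$.

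On $\mathcal A\times\{0\}$ the trace of $D_ZS$ equals $U_w(w_0,0)W_x$, which has opposite signs at the endpoints. Hence, for large $m$, the trace of $D_ZS_m$ vanishes somewhere on the solution curve.

At that place $z=\varepsilon_mZ$ is a fixed point of $\omega_m^{-1}G^{m+N+1}$, with derivative $\varepsilon_m^{-1}D_ZS_m$. This matrix has trace zero and determinant

$$O\bigl(\sigma^m\lambda^{-2m/(d-1)}\bigr),$$

which tends to zero by (12). Both eigenvalues therefore tend to zero.

By (P1), for large $m$ the point $z$ is an attracting fixed point of $G^{d(m+N+1)}$. It is not a root, since $z\to0$ while $|a|$ stays bounded below. The cycle persists under small changes of $a$, and by (P1) under multiplication of $a$ by any positive number. $\square$

Condition (10) holds for all $d\ge2$ if $\|E\|<1/5$. It holds for all large $d$ if $|\beta|<1/2$. Under (10), a sufficient condition for (11) is

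$$c_1-c_2\ge\frac{2(1-c_1)}{d(d-1)},\tag{16}$$

because

$$\lambda-\lambda^{(d+1)/(d-1)}<\frac{2\lambda\ln(1/\lambda)}{d-1}\le\frac{2(1-\lambda)}{d-1}.$$

Together, Theorems 2 and 3 determine the admissible size of the residual matrix.

**Corollary 2** *Let $\eta_d$ be the supremum of those $\eta\le1$ for which the iteration $z_{k+1}=G_E(z_k)$ converges almost everywhere whenever $\|E\|<\eta$ and $a\ne0$. Then $\eta_d>0$ for every $d\ge2$, and*

$$\lim_{d\to\infty}d^2\eta_d=1.$$

**Proof.** For each $\theta<1$, Theorem 2 gives $\eta_d\ge\min(\eta,\theta/d^2)$, with $\eta>0$ independent of $d$. For $d\ge3$, the matrix $E=\operatorname{diag}(1,-1)/(d(d-1))$ satisfies (10) and (16). Hence $\eta_d\le1/(d(d-1))$. $\square$

The next corollary expresses the threshold through the number of inner iterations.

**Corollary 3** *Let $C$ be symmetric and positive semidefinite, with $\|C\|<1$, and suppose that $C$ is not a multiple of $I$.*

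*(a) For a prescribed nondecreasing sequence $\{n_k\}$, MGN converges almost everywhere for all equations (1) if and only if $n_k\to\infty$.*

*(b) Let $d_n$ be the least degree for which MGN with $n_k\equiv n$ fails to converge almost everywhere for some $a\neq0$. Then*

$$d_n\sim\sqrt2\,\|C\|^{-2^{n-1}}\qquad(n\to\infty).$$

**Proof.** The matrix $E=C^{2^n}$ has eigenvalues $c_1=\|C\|^{2^n}>c_2\ge0$, and $|\beta|=(c_1-c_2)/2<1/2$. So (10) and (16) hold for all large $d$.

(a) Sufficiency is Corollary 1. If $\{n_k\}$ is bounded, it is constant from some index on, and Theorem 3 gives an extraneous cycle for suitable $d$ and $a$. By (P3), the finitely many earlier steps map a nonempty open set into its basin.

(b) Fix $\theta<1$ and let $n$ be large. Theorem 2 applies whenever $d^2|\beta|\le\theta$. Theorem 3 applies whenever $d(d-1)|\beta|\ge1$. Thus $d_n\sim|\beta|^{-1/2}$, and $|\beta|\sim c_1/2$ because $c_2/c_1\to0$. $\square$

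## 5 A numerical example

We evaluate our conditions for the matrix used in the experiments of [5],

$$C=\begin{bmatrix}0.2&0.1\\0.1&0.2\end{bmatrix},$$

with $n_k\equiv n$. Condition (10) holds for all $n$ and all $d\ge2$. Table 1 lists degrees for which Theorem 3 gives an extraneous cycle for some $a$, next to the asymptotic expression from Corollary 3.

| $n$ | $c_1$ | $c_2$ | cycles proved for | $\sqrt2\,(0.3)^{-2^{n-1}}$ |
|---|---|---|---|---|
| 0 | $0.3$ | $0.1$ | $d\ge3$ | 2.6 |
| 1 | $0.09$ | $0.01$ | $d\ge5$ | 4.7 |
| 2 | $0.0081$ | $10^{-4}$ | $d\ge17$ | 15.7 |
| 3 | $6.561\cdot10^{-5}$ | $10^{-8}$ | $d\ge176$ | 174.6 |

Table 1.

The entries follow from (16), except for two cases in which (11) is checked directly. For $n=0$, $d=3$ it reduces to $17\cdot30<23^2$. For $n=1$, $d=5$ it reduces to $0.738^2<0.818^3$.

The row $n=1$ also applies to the original GN method, with any tolerance $\varepsilon>0$. Replacing $a$ by $s^da$, $s>0$, multiplies the cycle by $s$. For large $s$, the matrix $X^{(1)}-X^{(0)}=F'(x)^{-1}(C-C^2)$ passes the stopping test near the whole cycle, so GN uses $E=C^2$ there.

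Thus, with this $C$, for every $d\ge5$ and every $\varepsilon>0$, the GN method has extraneous cycles for an open set of $a$. By Corollary 1, the choices $n_k=k+1$ and $n_k=\lfloor\sqrt k\rfloor+1$ proposed in [5] converge almost everywhere for all $d$ and all $a\ne0$.

Theorem 3 gives no lower bound for the width of the sectors or the size of the basins. In particular, it does not decide whether a constant $n_k$ fails for the equation $z^3=1$ itself. We have also not determined the exact value of $\eta_d$ for a fixed degree.
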